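\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\Dir}{Dir}

\title{On the Average-Case Complexity of Inference in\\ Latent Dirichlet Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent Dirichlet allocation (LDA) and Bayesian non-negative matrix factorization (NMF) share one inference problem: given $K$ topics, find the posterior of the topic proportions of a document. This problem is NP-hard for specially constructed documents. We show that it stays hard when the topics are drawn from the flat Dirichlet prior and the document is drawn from the model, with the usual parameter $\alpha=\theta/K$. A polynomial-time posterior sampler with error $K^{-c}$ on these random instances would solve worst-case lattice problems in dimension $n$ in time $2^{O(\sqrt n\log n)}$. If those problems require exponential time, the complexity of sampling is $K^{\widetilde\Theta(\log K)}$. We also show that the obstruction affects point estimates. Under a planted $k$-SUM hypothesis, no polynomial-time estimator of the topic proportions is consistent on random topics, although an error of $K^{-5}$ is attainable. When the topics come in groups of near-duplicates, the posterior mean recovers almost all of the topic mass and every polynomial-time estimator recovers almost none of it.
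\end{abstract}

\section{Introduction}

Non-negative matrix factorization (NMF) \cite{lee} and latent Dirichlet allocation (LDA) \cite{blei} both describe a vector of counts as a mixture of a few topics. Geiger and Park \cite{geiger}, building on \cite{buntine}, showed that the two methods coincide once the factors of NMF are normalized and the topic weights receive a Dirichlet prior. Their common core is the inference problem: given the topics and a document, determine the posterior distribution of the topic proportions. It arises in every training iteration, in the evaluation of a trained model, and whenever that model is applied to new data.

In practice, inference is carried out by variational methods or by Gibbs sampling \cite{blei,griffiths}, and neither comes with a general guarantee. Sontag and Roy \cite{sontag} gave a reason by proving that several versions of the problem are NP-hard. Their reductions choose both the topics and the document adversarially. A Bayesian method, however, only has to work on the data that its model generates. There is also reason to expect such data to be easy. The usual prior has parameter $\alpha=\theta/K$ for $K$ topics and a constant $\theta$, such as $\theta=50$ in \cite{griffiths} or $\theta=1$ in common software. A document of length $N$ then uses only about $\theta\log N$ topics.

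In this paper, we give evidence that LDA has no efficient inference algorithm even for its own data. We establish four results.

\begin{enumerate}[leftmargin=*]
\item Posterior sampling for random topics and random documents is superpolynomially hard unless worst-case lattice problems can be solved in time $2^{O(\sqrt n\log n)}$ (Theorem~\ref{thm:lattice}). If these problems require exponential time, then enumerating sets of topics is optimal up to a factor $\log\log K$ in the exponent.
\item The same lower bound holds for predicting a single further word. For priors $\alpha\approx K^{-\gamma}$ with $0<\gamma<1$, it holds for sampling with total variation error as large as $0.99$ (Corollaries~\ref{cor:next} and~\ref{cor:blocks}).
\item Under a planted $k$-SUM hypothesis, no polynomial-time estimator of the topic proportions is consistent on random topics, in a regime where the document determines them up to an error of $K^{-5}$ (Theorem~\ref{thm:gap}).
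\item Under the same hypothesis, the gap can be as large as possible. For topics with near-duplicates, the optimal $\ell_1$ error tends to $0$, while the error of every polynomial-time estimator tends to its maximal value $2$ (Theorem~\ref{thm:nothing}).
\end{enumerate}

All four results have the same origin. The weights of a sparse Dirichlet vector decay roughly geometrically, which suggests finding the topics one after another. Occasionally, though, many topics receive similar weights and have to be found together. Any given scale is unlikely to contain such a cluster, but a long document resolves enough scales to contain one almost always.

The lower bounds are conditional on the assumptions in Section~\ref{sec:assumptions}. Our instances with flat Dirichlet topics have far more topics than terms, and we do not treat priors with $\alpha$ bounded away from zero.

\section{Related work}

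\paragraph{Complexity of topic models.}
Sontag and Roy \cite{sontag} proved that maximum \textit{a posteriori} inference is NP-hard. They also proved hardness of sampling in one restricted setting and left the general question open. Worst-case hardness results for learning the topics appear in \cite{arora2012,tosh}. On the positive side, topic proportions can be estimated efficiently when the topic matrix is well conditioned \cite{arora2016,bing}. Other work concerns particular algorithms, such as the mixing of the Gibbs sampler on small corpora \cite{jonasson} and an instability of variational inference \cite{ghorbani}. To our knowledge, the literature contains no lower bound against all efficient algorithms for inference with known topics on documents drawn from the model.

\paragraph{Cryptographic lower bounds in statistics.}
Lattice problems underlie hardness results for Gaussian mixtures \cite{bruna} and sparse linear regression \cite{gupte}. Posterior sampling is known to be hard for priors that are built from one-way functions \cite{gupta}. In our setting, neither the prior nor the distribution of the topics can be tailored to the reduction. We use several known ideas. Sampling a random preimage of a compressing function produces collisions \cite{impagliazzoluby}. Brakerski, Stephens-Davidowitz and Vaikuntanathan \cite{bsv} connect lattices to average-case $k$-SUM by expanding a lattice instance into many random combinations, and Algorithm~\ref{alg:sis} does the same. Guessing carries is a standard device for $k$-SUM \cite{abboud}. Extracting a secret subset by perturbing the summands goes back to Impagliazzo and Naor \cite{impagliazzonaor}.

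\section{Preliminaries}

We write $\Delta_{V-1}$ for the set of probability vectors in $\R^V$, $e_v$ for the $v$-th unit vector, and $\log$ for the natural logarithm. The total concentration $\theta>0$ is fixed throughout, and constants may depend on it. Algorithms may be randomized. They read real inputs to finite precision, and we ignore rounding errors that can be made negligible by using polynomially many bits.

\subsection{LDA and Bayesian NMF}

A topic matrix $W$ has columns $w_1,\dots,w_K\in\Delta_{V-1}$, where $V$ is the number of terms. A document of length $N$ is generated as follows \cite{blei}:
\begin{enumerate}
\item Draw topic proportions $h\sim\Dir(\alpha,\dots,\alpha)$.
\item For $i=1,\dots,N$, draw a topic $z_i$ from $h$ and a word from $w_{z_i}$.
\end{enumerate}
The posterior depends on the words only through their counts $x\in\Z_{\ge0}^V$. Unless stated otherwise, $\alpha=\theta/K$. We write $W\sim\D(K,V)$ if the topics are independent and uniform on $\Delta_{V-1}$, that is, drawn from the flat Dirichlet prior.

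A \emph{posterior sampler} receives $W$, $\alpha$ and the document, and returns topic assignments $z$. Its \emph{error} is the total variation distance between its output distribution and the posterior of $z$, averaged over the document and, when $W$ is random, over $W$. An \emph{estimator} receives the same input and returns $\hat h\in\Delta_{K-1}$.

Consider Poisson NMF with normalized topics and either a Dirichlet prior or independent Gamma priors with a common rate. Conditional on the total count, its counts and normalized weights have the same distribution as $(x,h)$ in LDA \cite{buntine,geiger}. Our results therefore apply to both of these models, conditioned on the total count.

\subsection{Hardness assumptions}\label{sec:assumptions}

In the approximate shortest independent vectors problem (SIVP), the input is a basis of an arbitrary lattice in $\R^n$. The task is to find $n$ linearly independent lattice vectors whose maximal length is within a given factor of the optimum. We always take this factor to be $n^2$. The best known algorithms for any polynomial factor take time $2^{\Theta(n)}$ \cite{peikert}.

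In the short integer solution problem (SIS), the input is a uniformly random matrix $A$ over $\Z_q$ with $n$ rows. The task is to find a non-zero integer vector of Euclidean norm at most $\beta$ that $A$ maps to $0$ modulo $q$.

\begin{theorem}[{\cite{ajtai,micciancio}, in the form of \cite[Proposition 5.7]{gpv}}]\label{thm:gpv}
Let $\beta$ and the number of columns be polynomial in $n$, and let $q\ge\beta\cdot\omega(\sqrt{n\log n})$ be prime. There is a randomized polynomial-time reduction from worst-case SIVP with factor $\beta\cdot\widetilde O(\sqrt n)$ to solving SIS with non-negligible probability.
\end{theorem}

In \emph{planted $k$-SUM}, the input consists of $k$ lists of $M$ independent uniform elements of $\Z_Q$, together with the sum of one secret, uniformly chosen element from each list. The task is to find one element per list with this sum. We take $Q=2^{\lceil\log^3M\rceil}$, which lies in the sparse regime studied in \cite{agrawal}. For fixed $k$, the best algorithms we know of take time $M^{\lceil k/2\rceil\pm o(1)}$. We assume much less than their optimality.

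\begin{hypothesis}\label{hyp}
For every $C$ there is a $k\ge2$ such that every algorithm with running time $M^{C\log k}$ solves planted $k$-SUM with probability $o(1)$ as $M\to\infty$.
\end{hypothesis}

This hypothesis is used only in Section~\ref{sec:gap}. It is not known to follow from the hardness of $k$-SUM with $Q\approx M^k$.

\section{Random topics that encode modular sums}

A document reveals a real linear combination of topics, whereas both problems above concern sums in a finite group. Algorithm~\ref{alg:embed} passes from one to the other. It hides a point of the torus $[0,1)^n$ in the low-order digits of a topic on $V=n+1$ terms.

\begin{algorithm}[H]
\caption{Embedding a point of the torus in a topic}\label{alg:embed}
\begin{algorithmic}
\Require $p\in[0,1)^n$, scale $\lambda>0$
\State Draw $\kappa$ uniformly from $\{\kappa\in\Z_{\ge0}^n:\sum_v\kappa_v\le\lambda\}$
\State $a\gets(\kappa+p)/\lambda$
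\State If $\sum_va_v\le1$, accept and return the topic $(a,1-\sum_va_v)$; otherwise reject
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:embed}
The output of Algorithm~\ref{alg:embed} satisfies $\lambda a\equiv p\pmod 1$. If $p$ is uniform, the algorithm accepts with probability at least $e^{-n^2/\lambda}$, and an accepted topic is uniform on $\Delta_n$.
\end{lemma}
\begin{proof}
The point $\kappa+p$ is uniform on a union of $\binom{\lfloor\lambda\rfloor+n}{n}\le(\lambda+n)^n/n!$ unit cubes. These cubes cover the simplex $\{y\ge0:\sum_vy_v\le\lambda\}$, whose volume is $\lambda^n/n!$. The algorithm accepts exactly on this simplex, which happens with probability at least $(1+n/\lambda)^{-n}\ge e^{-n^2/\lambda}$.
\end{proof}

\section{Connection between LDA and lattice problems}\label{sec:lattice}

Fix $c>0$. For a dimension $n$, we set
\begin{equation}\label{eq:params}
t=\Big\lfloor\tfrac12\sqrt{cn}\Big\rfloor,\qquad K=\lceil n^{16n/t}\rceil,\qquad V=n+1,\qquad \delta=n^{-6}.
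\end{equation}
Then $\log K=\Theta(\sqrt n\log n)$ and $K^{-c}\le n^{-64t}$. For a set $S$ of $t$ topics, let
\[
E_S=\{h\in\Delta_{K-1}:(1-\delta)/t\le h_j\le1/t\ \text{ for all }j\in S\}.
\]
The prior makes the union of these events unlikely, but only polynomially so in $K$. Moreover, there are many more sets $S$ than short documents. Two draws from the same posterior therefore have a noticeable chance of exhibiting different sets of topics with almost the same sum.

\begin{lemma}\label{lem:collision}
Let $n$ be large, let $W$ be any topic matrix with the dimensions \eqref{eq:params}, and let $n^{13}\le N\le2n^{13}$. Draw $(h,x)$ from the model, and draw $h'$ from the posterior given $x$. With probability at least $3n^{-17t}$, there are sets $S\ne S'$ such that $h\in E_S$, $h'\in E_{S'}$ and
\begin{equation}\label{eq:collision}
\Big\|\sum_{j\in S}w_j-\sum_{j\in S'}w_j\Big\|_\infty\le6t\delta .
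\end{equation}
\end{lemma}

The proof is given in Appendix~\ref{app:collision}. If the topics were produced by Algorithm~\ref{alg:embed} from an SIS instance, then \eqref{eq:collision} yields a solution of that instance. This leads to Algorithm~\ref{alg:sis} and to our first main result.

\begin{algorithm}[H]
\caption{Solving SIS with a posterior sampler}\label{alg:sis}
\begin{algorithmic}
\Require $A=[A_1\,|\,A_2]\in\Z_q^{n\times(m+n)}$ with $A_2\in\Z_q^{n\times n}$ invertible
\State $\bar A\gets A_2^{-1}A_1$
\While{fewer than $K$ topics have been accepted (abort after $10K$ attempts)}
\State Draw $u\in\{0,1\}^m$ and $\xi\in[0,1)^n$ uniformly
\State Run Algorithm~\ref{alg:embed} with $p=((\bar Au\bmod q)+\xi)/q$ and $\lambda=n^2$
\State If it accepts, store the topic as the next $w_j$ and set $u_j\gets u$, $\xi_j\gets\xi$
\EndWhile
\State Draw $h$ and a document of length $n^{13}$ from the model, and run the sampler to obtain $z'$
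\State $S\gets$ the $t$ largest entries of $h$; \quad $S'\gets$ the $t$ most frequent topics in $z'$
\State $u^*\gets\sum_{j\in S}u_j-\sum_{j\in S'}u_j$
\State \Return $(u^*,-\bar Au^*\bmod q)$, with residues taken in $(-q/2,q/2)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:lattice}
Fix $\theta,c>0$. Suppose that a posterior sampler with non-decreasing running time $T(K)$ has error at most $K^{-c}$ for $W\sim\D(K,V)$, for all large $K$ and all $V,N\le(\log K)^{26}$. Then SIVP can be solved on every $n$-dimensional lattice in time $K^{O(1)}T(K)$, where $K=2^{O(\sqrt n\log n)}$. In particular:
\begin{enumerate}[label=(\roman*)]
\item If $T$ is a polynomial, then SIVP can be solved in time $2^{O(\sqrt n\log n)}$.
\item If $T(K)=K^{o(\log K/(\log\log K)^2)}$, then SIVP can be solved in time $2^{o(n)}$.
\end{enumerate}
\end{theorem}

The reduction does not need the full posterior. It also works if we can only predict the next word, provided that each topic has an anchor word of its own. We give the anchor words probability $\eta$ by replacing $W$ with
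\[
W_\eta=\begin{pmatrix}(1-\eta)W\\ \eta I_K\end{pmatrix}.
\]
This matrix has more terms than topics and is separable in the sense of \cite{arora2012}.

\begin{corollary}\label{cor:next}
The conclusions of Theorem~\ref{thm:lattice} also hold for an algorithm that samples the next word of a document with error $K^{-c}$, or that computes $\E[h\,|\,x]$ with expected $\ell_1$ error $K^{-c}$. Here the topic matrix is $W_\eta$ with $W\sim\D(K,V)$, and $V$, $N$ and $1/\eta$ are polylogarithmic in $K$.
\end{corollary}

When the total concentration $K\alpha$ grows polynomially, one document contains many independent chances of a collision. Any non-trivial accuracy then becomes hard to reach.

\begin{corollary}\label{cor:blocks}
Fix $\theta,c>0$, and let $K=M\lceil M^c\rceil$ and $\alpha=\theta/M$ for integers $M$, so that $\alpha\sim\theta K^{-1/(1+c)}$. The conclusions of Theorem~\ref{thm:lattice} also hold for a posterior sampler that has error at most $0.99$ for these priors, for every topic matrix and all $V,N\le K$.
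\end{corollary}

These three results are proved in Appendix~\ref{app:lattice}. The following elementary bound, proved in the same appendix, shows that the exponent in Theorem~\ref{thm:lattice}(ii) is optimal up to a factor $\log\log K$.

\begin{lemma}\label{lem:upper}
Let $\alpha=\theta/K$, and let $V$ and $N$ be polylogarithmic in $K$. For every $c>0$, there is a posterior sampler with running time $K^{O(\log K/\log\log K)}$ and error at most $K^{-c}$ for every topic matrix.
\end{lemma}

\section{Estimating the topic proportions}\label{sec:gap}

Theorem~\ref{thm:lattice} leaves open whether the usual prior admits an efficient algorithm that is roughly right on most documents. We now show that this fails for long documents. Throughout this section,
\begin{equation}\label{eq:params2}
s=\lceil50\,\theta\log K\rceil,\qquad n=24s,\qquad V=n+1,\qquad N=K^{15}.
\end{equation}
We have not optimized the constants.

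\begin{theorem}\label{thm:gap}
Let $\alpha=\theta/K$ and $W\sim\D(K,V)$.
\begin{enumerate}[label=(\roman*)]
\item Some estimator with running time $K^{O(\log K)}$ satisfies $\|\hat h-h\|_1\le K^{-5}$ with probability $1-o(1)$.
\item Assume Hypothesis~\ref{hyp}. For every polynomial-time estimator and every $p>0$, there is an $\varepsilon>0$ such that $\P(\|\hat h-h\|_1\le\varepsilon)\le p$ for all large $K$.
\end{enumerate}
\end{theorem}

Part (ii) covers multiplicative updates, variational inference and Gibbs sampling, with any efficient initialization and any polynomial number of iterations and restarts. It also gives a strong lower bound for sampling.

\begin{corollary}
Assume Hypothesis~\ref{hyp}. In the setting of Theorem~\ref{thm:gap}, the error of every polynomial-time posterior sampler tends to $1$.
\end{corollary}
\begin{proof}
By part (i), $h$ and a posterior draw $h'$ are both close to the same estimate. The topic frequencies of an exact posterior sample are therefore within $o(1)$ of $h$ with probability $1-o(1)$. A sampler with error at most $1-2p$ for infinitely many $K$ would contradict part (ii).
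\end{proof}

An efficient algorithm may still find the few heaviest topics of a document. This possibility disappears when topics have near-duplicates. Telling the duplicates apart requires subtracting all other topics accurately, including those that are hard to find.

To define such topics, draw $K_0$ \emph{base topics} $(w_j)\sim\D(K_0,V)$, and give each an independent uniform \emph{color} $c_j\in\{n/2+1,\dots,n\}$. Put $L=\lceil\sqrt{\log K_0}\,\rceil$, $K=K_0L$ and $\tau=K^{-2}$. The $K$ topics are
\begin{equation}\label{eq:twins}
w_{j,b}=w_j+\tau b\,(e_{c_j}-e_V),\qquad j=1,\dots,K_0,\quad b=0,\dots,L-1.
\end{equation}
We call $b$ the \emph{variant} of the topic. Some entry is negative with probability at most $K_0n\tau L=o(1)$, and in that case we omit the perturbations.

\begin{theorem}\label{thm:nothing}
Let $\alpha=\theta/K$, and let the topics be given by \eqref{eq:twins}.
\begin{enumerate}[label=(\roman*)]
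\item The posterior mean $\hat h=\E[h\,|\,W,x]$ satisfies $\E\|\hat h-h\|_1\to0$.
\item Assume Hypothesis~\ref{hyp}. Every polynomial-time estimator satisfies $\E\|\hat h-h\|_1\to2$.
\end{enumerate}
\end{theorem}

The first parts of both theorems are proved in Appendix~\ref{app:stat}, and the second parts in Appendix~\ref{app:ksum}.

\section{Conclusion}

We have studied inference in LDA, and hence in Bayesian NMF, under conditions that favor the algorithm: the topics are known, the prior is the usual one, and the model is exactly right. Accurate sampling is then quasi-polynomially hard under a worst-case lattice assumption. Under a $k$-SUM hypothesis, even consistent estimation is out of reach in polynomial time. Guarantees for efficient inference must therefore restrict the topic matrix, the prior, the document length or the accuracy. Correct specification of the model is not enough.

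Two questions remain open. The first is whether the results of Section~\ref{sec:gap} can also be based on a worst-case assumption. The second is whether sampling is hard on average for a fixed $\alpha<1$. Our reductions do not reach this case, because they need each active topic to be hidden among many inactive ones.

\appendix

\section{Collisions between posterior draws}\label{app:collision}

This section proves Lemma~\ref{lem:collision}. We first bound the prior probability of $E=\bigcup_SE_S$ from below. We then show that two posterior draws rarely select the same set, and finally that their sums agree.

\begin{proof}[Proof of Lemma~\ref{lem:collision}]
On $E_S$, the topics outside $S$ have total weight at most $\delta<(1-\delta)/t$. The events $E_S$ are therefore disjoint, and by symmetry they are equally likely.

\emph{The prior probability.} With $r=1-\sum_{j\in S}h_j$, the density of $(h_j)_{j\in S}$ is
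\[
\frac{\Gamma(\theta)}{\Gamma(\alpha)^t\,\Gamma(\theta-t\alpha)}\;r^{\theta-t\alpha-1}\prod_{j\in S}h_j^{\alpha-1}.
\]
For large $n$, we have $\alpha\le1$, $1/\Gamma(\alpha)\ge\alpha$ and $\Gamma(\theta)/\Gamma(\theta-t\alpha)\ge1/2$. On the cube $[(1-\delta)/t,(1-\delta/2)/t]^t$, we have $\delta/2\le r\le\delta$, so the density is at least $\frac12\alpha^t(\delta/2)^\theta$. Using $\binom Kt\ge(K/t)^t$ and $t^2=\Theta(n)$,
\[
\P(h\in E)\ \ge\ \frac12\Big(\frac\delta2\Big)^{\theta}\Big(\frac{\theta\delta}{2t^2}\Big)^{t}\ \ge\ n^{-8t}.
\]
Since $h$ and $h'$ are independent and identically distributed given $x$,
\[
\P(h\in E,\,h'\in E)=\E\big[\P(h\in E\,|\,x)^2\big]\ge n^{-16t}.
\]

\emph{The sets differ.} There are at most $(N+1)^n\le n^{14n}$ count vectors $x$, while $\binom Kt\ge n^{16n}/t^t\ge n^{15n}$. Hence
\[
\sum_S\P(h,h'\in E_S)=\sum_x\sum_S\P(x,h\in E_S)\,\P(h\in E_S\,|\,x)\le\sum_x\max_S\P(h\in E_S)\le n^{-n}.
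\]

\emph{The sums agree.} The pairs $(h,x)$ and $(h',x)$ have the same distribution. By Hoeffding's inequality, both $Wh$ and $Wh'$ are within $\delta$ of $x/N$ in the maximum norm, except with probability $4Ve^{-2n}$. On $E_S$, the vector $h$ is within $\ell_1$ distance $2\delta$ of the uniform distribution on $S$, so $\|Wh-\frac1t\sum_{j\in S}w_j\|_\infty\le2\delta$. The same holds for $h'$ and $S'$, and \eqref{eq:collision} follows.

The event in the lemma thus has probability at least $n^{-16t}-n^{-n}-4Ve^{-2n}\ge3n^{-17t}$.
\end{proof}

\section{Reduction from lattice problems}\label{app:lattice}

This section proves the remaining results of Section~\ref{sec:lattice}. We use the parameters \eqref{eq:params} together with
\[
m=n\lceil\log^2n\rceil,\qquad\text{a prime }q\in[n^2,2n^2],\qquad\beta=2t\sqrt{m+n}=O(n\log n).
\]
Theorem~\ref{thm:gpv} applies with factor $\widetilde O(n^{3/2})\le n^2$. It therefore suffices to solve SIS with $m+n$ columns and norm bound $\beta$. The block $A_2$ is invertible with probability $1-o(1)$. We condition on this event, so that $\bar A$ is uniform.

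\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
\emph{The topics have the right distribution.} The maps $u\mapsto\bar Au$ form a universal hash family on $\{0,1\}^m$. By the leftover hash lemma \cite{hill}, the $10K$ vectors $\bar Au$ are jointly within total variation distance $10K\sqrt{q^n/2^m}$ of independent uniform vectors. If they are uniform, then so are the points $p$. By Lemma~\ref{lem:embed}, each attempt is then accepted with probability at least $1/e$, and the loop aborts with probability $e^{-\Omega(K)}$. Altogether, $W$ is within distance $2^{-n}$ of $\D(K,V)$.

\emph{A collision solves SIS.} Suppose that $S\neq S'$ satisfy \eqref{eq:collision}. Let $a_j$ denote the first $n$ coordinates of $w_j$. Lemma~\ref{lem:embed} gives $qn^2a_j\equiv\bar Au_j+\xi_j\pmod q$. Consequently,
\[
\bar Au^*\equiv qn^2\Big(\sum_{j\in S}a_j-\sum_{j\in S'}a_j\Big)-\Big(\sum_{j\in S}\xi_j-\sum_{j\in S'}\xi_j\Big)\pmod q.
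\]
Each entry on the right has absolute value at most $2n^4\cdot6t\delta+t\le2t$. Also $\|u^*\|_\infty\le t$. The output therefore has norm at most $\beta$, and $A$ maps it to $A_1u^*-A_2\bar Au^*=0$.

Two fixed distinct sets of attempts have the same sum of vectors $u$ with probability at most $2^{-m}$. There are at most $(10K)^{2t}=n^{O(n)}$ pairs of sets of size $t$. Except with probability $2^{-n}$, we thus have $u^*\ne0$ for all $S\ne S'$ simultaneously.

\emph{An exact sampler finds a collision.} An exact sample $z'$ can be generated by drawing $h'$ from the posterior and then drawing $z'$ given $h'$ and the document. The pair $(h',z')$ follows the model. All topic frequencies of $z'$ are therefore within $\delta$ of $h'$, except with probability $2Ke^{-2n}\le e^{-n}$. On $E_{S'}$, the $t$ most frequent topics then form $S'$. By Lemma~\ref{lem:collision}, for every fixed $W$ the algorithm finds a collision with probability at least $2n^{-17t}$.

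\emph{The given sampler suffices.} Conditionally on $A$, let $\epsilon(A)$ be the sum of three quantities: the error of the sampler, the probability that the loop aborts, and the probability that $u^*=0$ for some $S\ne S'$. Algorithm~\ref{alg:sis} solves the instance $A$ with probability at least $2n^{-17t}-\epsilon(A)$. The first two steps give
\[
\E\,\epsilon(A)\le K^{-c}+3\cdot2^{-n}\le2n^{-64t}.
\]
By Markov's inequality, the success probability is at least $n^{-17t}$ for a fraction $1-o(1)$ of all $A$. Solutions can be verified, so $n^{18t}\le K^c$ repetitions solve SIS with probability $1-o(1)$. Statements (i) and (ii) follow from $\log K=\Theta(\sqrt n\log n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:next}]
The next word has distribution $W_\eta\E[h\,|\,x]$, so the second kind of algorithm yields the first. Let $N=n^{13}$ and $\eta=1/N$. We modify Algorithm~\ref{alg:sis} as follows.

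Draw $h$ and a document of length $N$ using $W_\eta$, conditioned on containing no anchor word. This event has probability $(1-1/N)^N\ge1/4$ and is independent of $h$. Conditionally on it, the distribution of $(h,x)$ and the posterior are the same as for $W$. Now call the algorithm $N^2$ times to extend the document word by word. Let $S'$ be the $t$ topics whose anchor words occur most often.

If every word came from the exact predictive distribution, the new words would be independent draws from $W_\eta h'$ for a posterior draw $h'$. For $h'\in E_{S'}$, each topic in $S'$ has an expected anchor count of at least $N/(2t)$. All other topics together have an expected anchor count of at most $N\delta$. By the Chernoff bound, $S'$ is identified except with probability $e^{-n}$.

Couple the exact and the actual continuation one word at a time. They differ with probability at most $4N^2(K^{-c}+2^{-n})\le n^{-60t}$. The rest of the proof of Theorem~\ref{thm:lattice} is unchanged.
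\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:blocks}]
Let $M$ be the number of topics in \eqref{eq:params}, and let $B=\lceil M^c\rceil\ge n^{64t}$. Build $M$ topics as in Algorithm~\ref{alg:sis}, and take $B$ copies of them on disjoint vocabularies. Draw a document of length $\lceil\frac32Bn^{13}\rceil$. This length and the vocabulary size $B(n+1)$ are at most $K=BM$.

The total weights of the blocks are proportional to $B$ independent Gamma variables with shape $\theta$. They are independent of the proportions within the blocks, which are independent $\Dir(\theta/M,\dots,\theta/M)$ vectors. With probability $1-o(1)$, the Gamma variables sum to $(1+o(1))B\theta$, and $\Omega(B)$ of them lie in $[0.9\theta,1.1\theta]$. Each of these blocks receives between $n^{13}$ and $2n^{13}$ words with probability $1-o(1)$. Hence $\Omega(B)$ blocks have lengths in this range with probability $1-o(1)$.

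Given the lengths, the blocks are independent LDA documents, and the posterior of the assignments is the product of their posteriors. With an exact sampler, each of the $\Omega(B)$ blocks independently yields a collision with probability at least $2n^{-17t}$. Some block does so with probability $1-o(1)$. With the given sampler, the probability is still at least $0.01-o(1)$. Trying all blocks therefore solves SIS with constant probability.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Given the first $i$ assignments, the next one uses a new topic with probability at most $\theta/(\theta+i)$. These bounds sum to $\mu\le1+\theta(1+\log N)=O(\log\log K)$. The document therefore uses at least $r$ topics with probability at most $\mu^r/r!$. This is at most $K^{-c}$ for some $r=O(\log K/\log\log K)$. It is also a bound on the error of sampling from the posterior conditioned on using fewer than $r$ topics.

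The posterior weight of $z$ is a product of one entry of $W$ per word, multiplied by a function of the topic counts. There are at most $(K(N+1))^r$ vectors of topic counts with fewer than $r$ non-zero entries. Dynamic programming over the words computes the total weight of each such vector, and backward sampling produces $z$.
\end{proof}

\section{Estimation without a time limit}\label{app:stat}

This section proves the first parts of Theorems~\ref{thm:gap} and~\ref{thm:nothing}. We treat $\D(K,V)$ as the case $L=1$, $K_0=K$ of \eqref{eq:twins}. We first recover the weights $g_j=\sum_bh_{j,b}$ of the base topics, and then the variants.

\begin{lemma}\label{lem:base}
There is an estimator $\hat g\in\Delta_{K_0-1}$ with running time $K^{O(\log K)}$ such that $\|\hat g-g\|_1\le K^{-5}$ with probability $1-o(1)$.
\end{lemma}
\begin{proof}
Write $g_j=G_j/\sum_iG_i$ with independent Gamma variables of shape $\alpha'=\theta/K_0\le1$. Since $1/\Gamma(\alpha')\le2\alpha'$,
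\begin{equation}\label{eq:gammatail}
\P(G_j\ge y)\le2\alpha'\big(1+\log(1/y)\big)\qquad\text{for }0<y\le1.
\end{equation}
The number of $G_j\ge K^{-10}$ is thus binomial with mean at most $21\theta\log K$. With probability $1-o(1)$, it is at most $s$, and the Gamma variable $\sum_iG_i$ of shape $\theta$ is at least $1/K$. In that case $g$ has at most $s$ entries of size $K^{-9}$ or more.

Let $\mathcal N$ be the set of vectors in $[0,1]^{K_0}$ with at most $s$ non-zero entries, all of them multiples of $K^{-9}$. Then $|\mathcal N|\le K^{11s}$. Rounding $g$ down gives $g^*\in\mathcal N$ with $\|g^*-g\|_1\le K^{-8}$.

Let $U$ consist of the first $n/2$ rows of the matrix of base topics. The first $n/2$ entries of $Wh$ equal $Ug$. By Hoeffding's inequality, $\|x/N-Wh\|_\infty\le K^{-7}$ with probability $1-o(1)$. Search $\mathcal N$ for a vector $g'$ such that $Ug'$ is within $2K^{-7}$ of the corresponding entries of $x/N$. The vector $g^*$ qualifies, and every qualifying vector satisfies
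\begin{equation}\label{eq:close}
\|U(g'-g^*)\|_\infty\le4K^{-7}.
\end{equation}

Fix $g$, which is independent of $U$, and fix $g'\in\mathcal N$ with $|g'_j-g^*_j|\ge K^{-6}$ for some $j$. Given the other columns, \eqref{eq:close} confines column $j$ of $U$ to a cube with side length $8/K$. This column has density at most $n!/(n/2)!\le n^{n/2}$. So \eqref{eq:close} has probability at most $(8n/K)^{12s}$. A union bound over $\mathcal N$ gives $((8n)^{12}/K)^s=o(1)$.

With probability $1-o(1)$, the vector found therefore satisfies $\|g'-g\|_1\le2sK^{-6}+K^{-8}$. Normalizing it at most doubles the error.
\end{proof}

For $L=1$, this is Theorem~\ref{thm:gap}(i).

\begin{proof}[Proof of Theorem~\ref{thm:nothing}(i)]
For each color $v$, let $r_v=\tau^{-1}\big(x_v/N-\sum_jw_{vj}\hat g_j\big)$, where $w_{vj}$ is entry $v$ of base topic $j$. With probability $1-o(1)$, all colors satisfy
\[
r_v=\sum_{j:\,c_j=v}\ \sum_b b\,h_{j,b}+O(K^{-3}).
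\]
For $\hat g_j>0$, let $\hat b_j$ be the variant nearest to $r_{c_j}/\hat g_j$. Let $\tilde h$ put weight $\hat g_j$ on the topic $(j,\hat b_j)$.

Draw a topic $(j,b)$ from $h$. Its weight has the Beta distribution with parameters $(1+\alpha,\theta-\alpha)$, so $h_{j,b}\ge L^{-1/2}$ with probability $1-o(1)$. Let $H$ be the total weight of all other topics of the same color. Then $\E H\le2/n+1/K_0=O(L^{-2})$, so $H\le L^{-7/4}$ with probability $1-o(1)$. On these events,
\[
|r_{c_j}-b\,h_{j,b}|\le LH+O(K^{-3}),\qquad|\hat g_j-h_{j,b}|\le H+K^{-5}.
\]
Hence $|r_{c_j}/\hat g_j-b|=O(L^{-1/4})$ and $\hat b_j=b$. It follows that
\[
\E\|\tilde h-h\|_1\le\E\|\hat g-g\|_1+2\,\P(\hat b_j\ne b)\to0.
\]
By Jensen's inequality, the expected distance from the posterior mean to $\tilde h$ is at most $\E\|\tilde h-h\|_1$. The triangle inequality completes the proof.
\end{proof}

\section{Reduction from planted $k$-SUM}\label{app:ksum}

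This section proves the second parts of Theorems~\ref{thm:gap} and~\ref{thm:nothing}. We first show that most documents contain $k$ topics of similar weight. We then plant a $k$-SUM instance in these topics and use the estimator to solve it. Let $\omega_1\ge\omega_2\ge\cdots$ be the sorted entries of $h$.

\begin{lemma}\label{lem:cluster}
For all integers $k\ge1$ and $R\ge0$ and every $\eta>0$, there is an $\omega_*>0$ with the following property. For large $K$, with probability at least $1-\eta$, some $k$ weights $\omega_i$ with $i>R$ are at least $\omega_*$ and lie within a factor $2$ of each other.
\end{lemma}
\begin{proof}
Write $h_j=G_j/\sum_iG_i$ with independent Gamma variables of shape $\theta/K$. Consider the numbers of $G_j$ in the intervals $(2^{-l},2^{1-l}]$ for $l=1,\dots,l_0$. As $K\to\infty$, they converge to independent Poisson variables with means $\theta\int_{2^{-l}}^{2^{1-l}}y^{-1}e^{-y}\,dy\ge\theta(\log2)/e$. For a large constant $l_0$, some interval contains $k+R$ points with probability at least $1-\eta/2$. Its $k$ smallest points have ranks above $R$. Finally, $\sum_iG_i$ is at most a constant with probability $1-\eta/2$.
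\end{proof}

We call such weights $\mu_1,\dots,\mu_k$ a \emph{cluster}, choosing one by a fixed rule if there are several.

\subsection{A simplified generative process}

Let $J$ be the number of weights $\omega_i\ge K^{-17}$. By \eqref{eq:gammatail} with shape $\alpha$ and Markov's inequality, $J\le\log^2K$ with probability $1-o(1)$. The other weights sum to at most $K^{-16}$. Changing each word probability by $O(K^{-16})$ changes the distribution of the document by $O(nNK^{-16})=o(1)$.

Given $\omega$, the weights are assigned to the topics uniformly at random. With probability $1-o(1)$, the first $J$ of them fall on distinct base topics, which we call their \emph{carriers}. Up to total variation distance $o(1)$, the weights, the topics, the carriers, their variants and the document can therefore be generated as follows:
\begin{enumerate}
\item Draw $\omega$. Draw $K_0$ independent uniform base topics and their colors.
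\item Let $J$ of the base topics be the carriers of $\omega_1,\dots,\omega_J$, and give them independent uniform variants. If carrier $i$ has first $n$ coordinates $a_i$, color $c_i$ and variant $b_i$, put
\begin{equation}\label{eq:y}
y=\sum_{i\le J}\omega_i\,(a_i+\tau b_ie_{c_i})\in\R^n.
\end{equation}
\item Draw $N$ words from a probability vector nearest to $(y,1-\sum_vy_v)$ in $\ell_1$. Shuffle the base topics and form $W$ by \eqref{eq:twins}.
\end{enumerate}

\subsection{Planting the instance}

Fix $k\ge2$. Let $M=\lfloor K_0/(2k)\rfloor$, and let $q$ be the least power of two with $q\ge K^{16}$. Since $\log q^n=O(\log^2K)$, the number $q^n$ divides $Q$ for large $K$. We may thus reduce a planted $k$-SUM instance modulo $q^n$. Consider the homomorphism
\[
\iota:\Z_{q^n}\to(\R/\Z)^n,\qquad\iota(\zeta)=(\zeta/q,\ \zeta/q^2,\ \dots,\ \zeta/q^n).
\]
If $\zeta$ and $\xi\in[0,1/q)^n$ are independent and uniform, then $\iota(\zeta)+\xi$ is uniform on the torus. Indeed, given the $v-1$ lowest base-$q$ digits of $\zeta$, coordinate $v$ of $\iota(\zeta)$ is uniform on a coset of $\frac1q\Z/\Z$.

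Given an instance with target sum $\sigma$, we run the following \emph{set-up}.
\begin{enumerate}
\item Draw $\omega$. Stop if $J>\log^2K$ or if there is no cluster. Otherwise put $\rho=\min_i\mu_i/(kn)$ and $\lambda_i=\mu_i/\rho\in[kn,2kn]$.
\item For each list $i$, draw a uniform shift $\psi_i$ on the torus. For each element $\zeta$ of this list, draw $\xi$ and run Algorithm~\ref{alg:embed} on $\iota(\zeta)+\psi_i+\xi$ with scale $\lambda_i$. Keep the accepted topics.
\item Add fresh uniform topics until there are $K_0$, and draw all colors. Use $J-k$ of the fresh topics as the carriers of the weights outside the cluster. Draw variants for all $J$ weights.
\item Guess the colors of the $k$ secret elements uniformly. Guess a uniform vector $\kappa\in\Z^n$ with entries at least $-1$ and sum at most $2k^2n$.
\item Compute \eqref{eq:y} as if the secret elements were the carriers of the cluster. Use the guessed colors, and replace the weighted sum of their vectors $a_i$ by
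\begin{equation}\label{eq:guess}
\rho\Big(\kappa+\Big[\iota(\sigma)+\sum_i\psi_i\bmod1\Big]\Big).
\end{equation}
Draw the document and shuffle the base topics.
\end{enumerate}

Suppose that the $k$ secret elements are accepted, with vectors $a_1^*,\dots,a_k^*$ and offsets $\xi_1^*,\dots,\xi_k^*$. By Lemma~\ref{lem:embed},
\[
\sum_i\lambda_ia_i^*=\kappa^*+\Big[\iota(\sigma)+\sum_i\psi_i\bmod1\Big]+\sum_i\xi_i^*
\]
for an integer vector $\kappa^*$. The left side is non-negative and its entries sum to at most $2k^2n$, so $\kappa^*$ lies in the range of step 4. If $\kappa=\kappa^*$, then \eqref{eq:guess} equals $\sum_i\mu_ia_i^*$ up to $O(K^{-16})$ in each coordinate.

Call the set-up \emph{faithful} if the secret elements are accepted and all guesses are right. There are $\binom{(2k^2+2)n}{n}$ candidates for $\kappa$. Because of the shifts, the points of the secret elements are independent and uniform for every fixed instance. Given any $\omega$ that passes step 1, the probability of a faithful set-up therefore does not depend on the instance. By Lemma~\ref{lem:embed}, it is at least
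\begin{equation}\label{eq:faithful}
e^{-n}\,n^{-k}\,\big(e(2k^2+2)\big)^{-n}=K^{-O(\log k)}
\end{equation}
for large $K$, where the constant in the exponent depends only on $\theta$.

In the \emph{faithful experiment}, we draw the instance and $\omega$ independently, and then draw the rest of the set-up conditioned on being faithful. The experiment fails if step 1 stops. Given $\omega$, this is the same as conditioning the instance and the set-up jointly on faithfulness, because the probability of that event does not depend on the instance. Before conditioning, the points in step 2 are independent and uniform. By Lemma~\ref{lem:embed}, all base topics, including the secret ones, are therefore independent and uniform in the faithful experiment. Up to total variation distance $o(1)$, this experiment is the simplified generative process, with the secret elements as the carriers of the cluster.

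\begin{lemma}\label{lem:amplify}
Suppose that there is a constant $d$ with the following property. For every $k\ge2$, there are $\pi>0$ and a procedure with running time $K^{d+o(1)}$ such that, for infinitely many $K$, the faithful experiment has probability at least $\pi$ of producing a set-up from which the procedure solves the instance with probability $K^{-o(1)}$. Then Hypothesis~\ref{hyp} is false.
\end{lemma}
\begin{proof}
For a fraction at least $\pi/2$ of the instances, the conditional probability of such a set-up is at least $\pi/2$. By \eqref{eq:faithful}, one unconditioned run solves each of these instances with probability $K^{-O(\log k)}$. Solutions can be verified, so $K^{O(\log k)}$ runs give an overall success probability of at least $\pi/4$. Given $M$, we try the $2k$ possible values of $K_0$. Since $K\le M^2$ for large $M$, the total time is at most $M^{C\log k}$, where $C$ depends only on $\theta$ and $d$.
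\end{proof}

\subsection{Recovering the secret elements}

\begin{proof}[Proof of Theorem~\ref{thm:gap}(ii)]
Suppose that the claim fails for some estimator and some $p>0$. For a given $k$, apply Lemma~\ref{lem:cluster} with $R=0$ and $\eta=p/2$, and let $\varepsilon=\omega_*/2$. For infinitely many $K$, the probability that there is a cluster and $\|\hat h-h\|_1\le\varepsilon$ is at least $p/2$. On this event, $\hat h$ gives weight at least $\omega_*/2$ to every carrier of the cluster.

In the faithful experiment, the estimator therefore gives weight at least $\omega_*/2$ to all secret elements with probability at least $p/3$. At most $2/\omega_*$ topics have such a weight, and we try all $k$-tuples of them. With probability at least $p/6$, the set-up is such that this procedure succeeds with probability at least $p/6$. Lemma~\ref{lem:amplify} gives a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nothing}(ii)]
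We have $\|\hat h-h\|_1=2-2\sum_{j,b}\min(\hat h_{j,b},h_{j,b})$. Suppose that the last sum has expectation at least $p>0$ for infinitely many $K$.

\emph{The estimator identifies one heavy topic.} The weight of a topic drawn from $h$ has the Beta distribution with parameters $(1+\alpha,\theta-\alpha)$, and $\omega_i\le1/R$ for $i>R$. So there is a constant $R$ with $\E\sum_{i>R}\omega_i\le p/2$ for all large $K$. For some $r\le R$, a topic drawn from $\hat h$ is then the topic of weight $\omega_r$, including its variant, with probability at least $p'=p/(2R)$. Passing to a subsequence, we may assume that $r$ does not depend on $K$. For a given $k$, apply Lemma~\ref{lem:cluster} with this $R$ and $\eta=p'/2$. The weight $\omega_r$ is not part of the cluster, so the set-up knows its carrier, its color $v$ and its variant $b$.

\emph{The variant reveals a sum over the secret elements.} Let $D=\lfloor\sqrt L\rfloor$. A \emph{query} assigns a label $\ell\in\{0,\dots,D-1\}$ to every list element. To answer it, replace the base topic $w$ of each accepted element of list $i$ by
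\[
w+\tau\,\frac{\omega_r}{\mu_i}\,\ell\,(e_v-e_V),
\]
where $\ell$ is the label of that element. Keep the document, run the estimator on the modified topics, and draw a topic from $\hat h$. The answer is $b$ minus the variant of this topic. We call it \emph{right} if it equals the sum $\Sigma$ of the labels of the $k$ secret elements. A query that moves a topic out of the simplex counts as wrong.

Modifying the topics adds $\tau\omega_r\Sigma\,e_v$ to \eqref{eq:y}. Replacing $b$ by $b-\Sigma$ subtracts the same vector. The unchanged document is therefore a document for the modified topics in which the weight $\omega_r$ has variant $b-\Sigma$.

Translating the uniform distribution on $\Delta_n$ by $\epsilon(e_v-e_V)$ changes it by at most $n\epsilon$ in total variation. For any fixed labels, the modified base topics and the variant $b-\Sigma$ are thus within distance
\[
K_0\,n\tau D/\omega_*+kD/L=o(1)
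\]
of their distribution in the model. In the faithful experiment, a query with independent uniform labels is consequently answered correctly with probability at least $p'/3$. Put $\gamma=p'/6$. With probability at least $\gamma$, the set-up is such that a uniform query is answered correctly with probability at least $\gamma$. Fix such a set-up.

\emph{A few right answers determine the secret elements.} Make one uniform base query. Let $m=\lceil2\log M/\log D\rceil$, which is $o(\log K)$. For each list $i$, make $m$ further queries in which the labels of list $i$ are drawn afresh and all other labels are those of the base query.

Let $\gamma_i$ be the probability of a right answer, conditional on the base labels outside list $i$. The probability that the base answer is right and $\gamma_i<\gamma/(2k)$ is at most $\gamma/(2k)$. With probability at least $\gamma/2$, the base answer is therefore right and all $\gamma_i\ge\gamma/(2k)$. Hence all answers are right with probability at least
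\[
\frac\gamma2\Big(\frac{\gamma}{2k}\Big)^{km}=K^{-o(1)}.
\]

If they are, subtracting the base answer reveals how the label of the secret element of list $i$ changed in each of the $m$ queries for that list. Any other element of the list shows the same $m$ changes with probability at most $D^{-m}\le M^{-2}$. Such a coincidence occurs somewhere with probability at most $k/M$, which is negligible compared with $K^{-o(1)}$. The procedure thus identifies all secret elements with probability $K^{-o(1)}$, and Lemma~\ref{lem:amplify} gives a contradiction.
\end{proof}

\end{document}
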